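# On the Central Paths of Near-Optimal Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Every polytope in $\mathbb R^n$ has a self-concordant barrier with parameter $n$, whose central path can be followed with $O(\sqrt n)$ steps per bit of accuracy. We prove that no barrier with a parameter close to $n$ does substantially better. Let $n$ be large, and let $\nu-n\ge0$ be at most a small multiple of $n$. We construct a linear optimization problem on which following the path of any $\nu$-self-concordant barrier to accuracy $2^{-L}$, inside a neighborhood of bounded width, takes

$$\Omega\Big(L\sqrt{n/(\nu-n+\log n)}\Big)$$

line segments or arcs of bounded degree. The barrier may be tailored to the problem and replaced at any moment. For logarithmically homogeneous barriers, $\log n$ can be replaced by $1$.

When the barrier is allowed to change and $\nu-n\ge C\log(nL)$, this order is exact for problems with at most $(n+\nu)/2$ constraints. A restriction on $\nu$ is necessary even for a single barrier: every problem has a $2n$-self-concordant barrier, depending on the objective, whose path can be traced with $O((L+\log n)\log n)$ segments.

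## 1 Introduction

Consider a polytope $P=\{x\in\mathbb R^n: Ax\ge b\}$ with nonempty interior and slacks $s_i(x)=a_i^Tx-b_i$, $i=1,\dots,m$, and the problem

$$\text{(LP)}\qquad \min\ z(x)=c^Tx\qquad\text{s.t.}\quad Ax\ge b .$$

We normalize it so that $z$ has range $[0,1]$ on $P$. The logarithmic barrier is $F=-\sum_i\log s_i$, and Vaidya's volumetric barrier [18] is $V=\log\det\nabla^2F$.

A convex $C^3$ function $B$ on $\operatorname{int}P$ that tends to infinity at the boundary is a *$\nu$-self-concordant barrier* if $|B'''|\le2(B'')^{3/2}$ and $(B')^2\le\nu B''$ along every line. Its central path consists of the minimizers $x(\tau)$ of $\tau z+B$ for $\tau\ge0$. The path can be followed with $O(\sqrt\nu)$ steps per bit of accuracy [16]. This bound started a search for barriers with small parameter. The value $\nu=n$ cannot be improved in general [16], and the universal and entropic barriers attain it [10, 5].

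For the logarithmic barrier, redundant constraints can bend the path along the edges of a Klee–Minty cube [6], and they make the iteration bound nearly tight for a predictor-corrector method [13]. This raises the question of whether a better barrier has a straighter path. Nematollahi and Terlaky [14] bend the volumetric path in dimension two. Mut and Terlaky [12] show that this path, like the logarithmic one, consists of the centers of the level sets of the objective. That description is our starting point.

For arbitrary self-concordant barriers, the closest earlier result is due to Allamigeon, Gaubert and Vandame [3], who extend [1] and prove a lower bound of $2^n-1$ steps. Their problem asks for exponentially many bits of accuracy, so it leaves open whether a good barrier could need only a few steps per bit. Bounds based on Riemannian length [17] apply to short steps only. As in [1, 2, 3], we count the pieces of a trajectory and allow them to be arbitrarily long.

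Our main result, Theorem 3.2, bounds the number of steps per bit from below, assuming only that the barrier parameter is close to $n$. For $\nu=n$ and a neighborhood of bounded width, it gives $\Omega(\sqrt{n/\log n})$. The mechanism is that a simplex of high dimension, placed over a fixed polytope, uses up almost all of the parameter. What remains is too small to keep the centers of the level sets away from the boundary. Section 2 proves this, Section 3 derives the lower bound, and Section 4 examines its sharpness.

## 2 Properties of the centers of level sets

**Definition 2.1.** Let $\mathcal B$ be a family of barriers on $P$, and let $\Delta\ge0$ and $\Gamma\ge1$.

1. A point $\hat x\in\operatorname{int}P$ is a *$\Delta$-center* for $B$ if $B(\hat x)\le B(x)+\Delta$ for all $x\in\operatorname{int}P$ with $z(x)=z(\hat x)$.
2. The *neighborhood* $\mathcal N(\mathcal B,\Delta,\Gamma)$ consists of the points $x$ for which some $\Delta$-center $\hat x$ of some $B\in\mathcal B$ satisfies $\Gamma^{-1}\le s_i(x)/s_i(\hat x)\le\Gamma$ for all $i$.
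3. For an integer $L\ge2$, an *$L$-run* is a continuous curve in this neighborhood that starts at the minimizer of some $B\in\mathcal B$ and ends at a point with $z\le2^{-L}$.

If $\tau z(x)+B(x)$ is within $\Delta$ of its minimum for some $\tau$, then $x$ is a $\Delta$-center. The definition therefore covers the usual neighborhoods given by the Newton decrement, by function values, or by ratios of slacks. Different points of a run may use different barriers.

Let $\mathcal S_\nu$ be the family of all $\nu$-self-concordant barriers on $P$. Let $\mathcal H_\nu\subseteq\mathcal S_\nu$ consist of the functions $\Phi(1,\cdot)$, where $\Phi$ is a logarithmically homogeneous self-concordant barrier with parameter at most $\nu$ for the cone $K=\{(t,x):t\ge0,\ Ax\ge tb\}$.

We use three standard facts [15, Chapter 4]. Let $B\in\mathcal S_\nu$, $x\in\operatorname{int}P$ and $x'\in P$. Let $s$ be an affine function that is positive on $\operatorname{int}P$, and write $\|h\|_x^2=h^T\nabla^2B(x)h$. Then

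$$|\nabla s^Th|\le s(x)\,\|h\|_x, \tag{1}$$

$$B\big(\tfrac12(x+x')\big)\le B(x)+\nu\log2, \tag{2}$$

$$\nabla B(x)^T(x'-x)\ge0\ \Longrightarrow\ s(x')\le(\nu+2\sqrt\nu+1)\,s(x). \tag{3}$$

Here (2) follows by integrating $\nabla B(x)^T(x'-x)\le\nu$.

If we used (3) for the lower bound, its term $2\sqrt\nu$ would limit the result to $n^{1/4}$ steps per bit. The next lemma uses all vertices of a simplex at once and loses only a logarithm.

**Lemma 2.2.** *Let $N\ge3$, let $\Sigma=\{\lambda\in\mathbb R^N:\lambda\ge0,\ \sum_i\lambda_i=1\}$, and let $\alpha_1,\dots,\alpha_N>0$ have mean $\bar\alpha$. Suppose that $G$ is $C^2$ on $\Sigma$ and that*

$$h^T\nabla^2G(\lambda)h\ge\frac{h_i^2}{(\alpha_i+\lambda_i)^2}$$

*for every $i$, every $\lambda\in\Sigma$ and every $h$ with $\sum_jh_j=0$. Then*

$$G\big(\tfrac1N,\dots,\tfrac1N\big)\le\frac1N\sum_iG(e_i)-(N-1)\log\Big(1+\frac1{N\bar\alpha}\Big)+2\log N .$$

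*Proof.* Let $\bar G$ be the average of $G$ over all permutations of the coordinates. It agrees with $G$ at the centroid, and $\bar G(e_1)=\frac1N\sum_iG(e_i)$. By Jensen's inequality,

$$h^T\nabla^2\bar G(\lambda)h\ge\frac1N\sum_j\frac{h_i^2}{(\alpha_j+\lambda_i)^2}\ge\frac{h_i^2}{(\bar\alpha+\lambda_i)^2}.$$

For $0\le t\le1/N$ put $\lambda(t)=(1-(N-1)t,\,t,\dots,t)$. By symmetry,

$$\frac d{dt}\bar G(\lambda(t))=(N-1)\,\nabla\bar G(\lambda(t))^T(e_2-e_1).$$

Move from $\lambda(t)$ in the direction $e_2-e_1$ until the first two coordinates both equal $\mu=(1-(N-2)t)/2$. At that point the derivative of $\bar G$ in this direction vanishes, again by symmetry. The Hessian bound with $i=2$ gives

$$\nabla\bar G(\lambda(t))^T(e_2-e_1)\le-\int_t^\mu\frac{dv}{(\bar\alpha+v)^2}\le-\frac1{\bar\alpha+t}+\frac2{1-(N-2)t}.$$

Integrating over $t$, we obtain

$$\bar G(\lambda(1/N))-\bar G(e_1)\le-(N-1)\log\Big(1+\frac1{N\bar\alpha}\Big)+\frac{2(N-1)}{N-2}\log\frac N2 .$$

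Since $\log(N/2)\le(N-2)/2$, the last term is at most $2\log(N/2)+1\le2\log N$. □

Now let $P_0$ be a full-dimensional polytope with points $(u,\zeta)\in\mathbb R\times\mathbb R^d$. Assume that $u\ge0$ on $P_0$, and that $z$ is a coordinate of $\zeta$ with range $[0,1]$. For $N\ge3$, define the *lift*

$$P=\{(y,\zeta)\in\mathbb R^N\times\mathbb R^d:\ y\ge0,\ (u,\zeta)\in P_0\},\qquad u=y_1+\dots+y_N. \tag{4}$$

It has dimension $n=N+d$. We say that $(y,\zeta)$ lies *over* $(u,\zeta)$. For $\nu\ge n$ we treat two families together:

- **(a)** $\mathcal B=\mathcal S_\nu$, with $E=2\log N$;
- **(b)** $\mathcal B=\mathcal H_\nu\cup\{V/2\}$, with $E=0$.

**Proposition 2.3.** *Let $B\in\mathcal B$, let $x\in\operatorname{int}P$ lie over $(u,\zeta)$, and let $(u',\zeta')\in P_0$ with $u'>0$. Then some $\tilde x\in\operatorname{int}P$ over the midpoint of $(u,\zeta)$ and $(u',\zeta')$ satisfies*

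$$B(\tilde x)\le B(x)+\nu\log2-(N-1)\log(1+u'/u)+E .$$

*Proof.* Write $x=(y,\zeta)$. For $\lambda\in\Sigma$ put $x_\lambda=\frac12\big(x+(u'\lambda,\zeta')\big)$. All these points are interior and lie over the midpoint.

1. Let $B\in\mathcal S_\nu$. By (1) with $s=y_i$, the function $G(\lambda)=B(x_\lambda)$ satisfies the hypothesis of Lemma 2.2 with $\alpha_i=y_i/u'$. Here $N\bar\alpha=u/u'$. By (2), $G(e_i)\le B(x)+\nu\log2$ for every $i$. The lemma gives the claim for $\tilde x=x_{(1/N,\dots,1/N)}$.

2. Let $B=\Phi(1,\cdot)\in\mathcal H_\nu$, and put $Z_i=\frac1N(1,u'e_i,\zeta')\in K$. Since $Z_i$ is a recession direction of $K$, we have $-\nabla\Phi(Y)^TZ_i\ge\|Z_i\|_Y$ at every interior point $Y$ [16, Section 2.3]. By (1), this norm is at least $u'/(Ny_i(Y))$. Add $Z_1,\dots,Z_N$ to $(1,x)$ one after another and integrate. The total decrease of $\Phi$ is at least
$$\sum_i\log\Big(1+\frac{u'}{Ny_i}\Big)\ge N\log(1+u'/u),$$
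by Jensen's inequality. The point reached is $2(1,\tilde x)$, with $\tilde x$ as in part 1. Halving it increases $\Phi$ by at most $\nu\log2$.

3. Let $B=V/2$, and take $\tilde x=x_{y/u}$. In passing from $x$ to $\tilde x$, every slack is multiplied by at least $1/2$, and each $y_i$ by $(1+u'/u)/2$. The Cauchy–Binet formula gives
$$\det\nabla^2F=\sum_{|I|=n}(\det A_I)^2\prod_{i\in I}s_i^{-2}.$$
The rows other than those of $y\ge0$ span a space of dimension at most $d+1$. Hence each nonzero term contains at least $N-1$ of the $y_i$, and it is multiplied by at most $4^n(1+u'/u)^{-2(N-1)}$. □

Let $U(z)$ be the largest value of $u$ among the points of $P_0$ with objective value $z$. The graph of this concave function is the upper boundary of the projection of $P_0$ onto the $(z,u)$-plane. The next proposition confines the whole neighborhood to a thin strip below that graph.

**Proposition 2.4.** *Suppose that $\nu-N+1+\Delta+E\le W\le N-1$, and put $\varepsilon=4\Gamma^2W/(N-1)$.*

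1. *Every point of $\mathcal N(\mathcal B,\Delta,\Gamma)$ satisfies $U(z)\le(1+\varepsilon)u$.*
2. *The minimizer of every $B\in\mathcal B$ satisfies $\max U\le(1+\varepsilon)u$.*

*Proof.* Let $\hat x$ be a $\Delta$-center, with values $\hat u$ and $\hat z$. Apply Proposition 2.3 to $\hat x$ and a point of $P_0$ with $z'=\hat z$ and $u'=U(\hat z)$. The resulting point $\tilde x$ is in the same level set as $\hat x$, so $B(\hat x)\le B(\tilde x)+\Delta$. Therefore

$$(N-1)\log\frac{\hat u+u'}{2\hat u}\le(\nu-N+1)\log2+\Delta+E\le W .$$

Since $e^t-1\le2t$ on $[0,1]$, this gives

$$U(\hat z)-\hat u\le\frac{4W}{N-1}\,\hat u. \tag{5}$$

For the minimizer of $B$, the same argument applies without the restriction $z'=\hat z$. This proves part 2.

Let $\gamma$ be a supergradient of $U$ at $\hat z$. The affine function $\ell=U(\hat z)+\gamma(z-\hat z)-u$ satisfies $\ell\ge U(z)-u\ge0$ on $P$. By Farkas' lemma, it is a nonnegative combination of the slacks and the constant $1$. If the slacks of $x$ are within a factor $\Gamma$ of those of $\hat x$, it follows that

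$$U(z)-u\le\ell(x)\le\Gamma\ell(\hat x)=\Gamma\,(U(\hat z)-\hat u).$$

Moreover $\hat u\le\Gamma u$, since the $y_i$ are slacks. Part 1 now follows from (5). □

## 3 The length of the central path

It remains to choose $P_0$ so that the thin strip forces many turns. A polytope of dimension three suffices.

**Example 3.1.** Let $T,L\ge2$ be integers. For $0\le k\le TL$, write $k=aT+j$ with $0\le j<T$, and put

$$u_k=2^{-a}\Big(1-\frac j{2T}\Big),\qquad v_k=\big(u_k,\ u_k^2,\ (-1)^k\big).$$

Let $P_0$ be the convex hull of the origin and the points $v_k$, in the coordinates $(u,z,\xi)$. Let $P$ be its lift with $N=n-2$.

The polytope $P_0$ has at most $TL+2$ vertices, hence at most $2TL$ facets. Their inequalities have rational coefficients of $O(L+\log T)$ bits. We have $z\ge u^2$ on $P_0$, and

$$u_k\ge2^{-k/T},\qquad |u_l-u_k|\ge\frac{u_k}{2T}\quad(l\ne k). \tag{6}$$

The second inequality also holds with $0$ in place of $u_l$.

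**Theorem 3.2.** *Let $\nu\ge n$, $\Delta\ge0$, $\Gamma\ge1$, and let $L\ge2$ be an integer. Take either*

- **(a)** *$\mathcal B=\mathcal S_\nu$ and $W=\nu-n+\Delta+3+2\log n$, or*
- **(b)** *$\mathcal B=\mathcal H_\nu\cup\{V/2\}$ and $W=\nu-n+\Delta+3$.*

*If $n\ge324\,\Gamma^2W$, there is a problem (LP) with $n$ variables, at most $n+L\sqrt n$ constraints, and coefficients of $O(L+\log n)$ bits that has the following property. Every $L$-run in $\mathcal N(\mathcal B,\Delta,\Gamma)$ made of polynomial arcs of degree at most $D$ has at least*

$$\frac{L}{72\,\Gamma(D+1)}\sqrt{\frac nW}$$

*arcs.*

*Proof.* Use Example 3.1 with $T=\lfloor\sqrt{n/W}/(9\Gamma)\rfloor\ge2$. Proposition 2.4 applies with $\varepsilon=4\Gamma^2W/(n-3)$, and

$$16T^2\varepsilon\le\frac{64n}{81(n-3)}<1 .$$

We claim that every point of the neighborhood with $z=u_k^2$ has $(-1)^k\xi>0$. Since $v_k\in P_0$, such a point satisfies

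$$u\le u_k\le U(z)\le(1+\varepsilon)u,$$

so $u_k-u\le\varepsilon u_k$. Write $(u,z,\xi)$ as a convex combination of the $v_l$ and the origin, with coefficients $\lambda_l$. Summing over all these points, the origin included, we get

$$\sum_l\lambda_l(u_l-u_k)^2=z-2u_ku+u_k^2=2u_k(u_k-u)\le2\varepsilon u_k^2 .$$

By (6), $1-\lambda_k\le8T^2\varepsilon<1/2$. Hence $(-1)^k\xi\ge2\lambda_k-1>0$, as claimed.

By part 2 of Proposition 2.4, a run starts at a point with $u\ge1/(1+\varepsilon)\ge u_1$, and therefore $z\ge u_1^2$. By (6), it ends at a point with $z\le u_k^2$ for all $k\le TL/2$. Consider the first times at which it reaches the levels $z=u_k^2$, for $k=1,\dots,\lfloor TL/2\rfloor$. These times increase with $k$, and the signs of $\xi$ at them alternate.

On each arc, $\xi$ is a polynomial of degree at most $D$, so an arc contains at most $D+1$ of these times. Finally,

$$\lfloor TL/2\rfloor\ge\frac{TL}4\ge\frac{L}{72\Gamma}\sqrt{\frac nW}.\qquad□$$

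**Corollary 3.3.** *Fix $\Delta$, $\Gamma$ and $D$. For all large $n$ and all $L\ge2$:*

1. *There is a problem on which every run for the family of all $n$-self-concordant barriers has $\Omega(L\sqrt{n/\log n})$ arcs.*
2. *There is a problem on which every run for $\mathcal H_{n+1}\cup\{V/2\}$ has $\Omega(L\sqrt n)$ arcs.*

The family $\mathcal H_{n+1}$ contains the universal barrier [7, 10] and the canonical barrier [8].

## 4 The sharpness of the bound

In Theorem 3.2, the excess $\nu-n$ and the width $\Delta$ play the same role. The next proposition, which uses standard estimates along the central path, shows that they also do so in upper bounds.

**Proposition 4.1.** *Let $B\in\mathcal S_\vartheta$ be a barrier for any problem (LP), and let $0<\delta\le\vartheta$. There is a polygonal curve with at most $4L\sqrt{\vartheta/\delta}$ segments such that:*

1. *It is an $L$-run in $\mathcal N(\{B\},\delta,1)$.*
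2. *If $B=F$ and $\vartheta=m$, it is also an $L$-run in $\mathcal N(\mathcal H_{m+\delta/4},0,1)$.*

*Proof.* Write $z(\tau)=z(x(\tau))$ and $h=\sqrt{\delta/\vartheta}$. We have $z(\tau)\le\vartheta/\tau$ and

$$0\le-z'(\tau)=c^T\nabla^2B^{-1}c\le\vartheta/\tau^2 .$$

Divide $[0,\vartheta]$ into $\lceil1/h\rceil$ intervals, on each of which $\tau/\vartheta-z(\tau)$ increases by at most $2h$. Then multiply $\tau$ by $1+h$ a total of $\lceil L/h\rceil$ times, which brings $z$ below $2^{-L}$. Each resulting interval $[\tau_0,\tau_1]$ satisfies

$$(\tau_1-\tau_0)\big(z(\tau_0)-z(\tau_1)\big)\le\vartheta h^2=\delta. \tag{7}$$

Join $x^0=x(\tau_0)$ to $x^1=x(\tau_1)$ by a segment.

1. By (7) and the optimality of $x^0$ for $\tau_0$, the function $\tau_1z+B$ exceeds its minimum by at most $\delta$ at $x^0$. By convexity, the same is true on the whole segment.

2. Put $s_i^j=s_i(x^j)$, so that $\tau_jc=\sum_ia_i/s_i^j$. At $x=(1-t)x^0+tx^1$, define
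$$w_i=s_i(x)\Big(\frac{1-t}{s_i^0}+\frac t{s_i^1}\Big)=1+t(1-t)\Big(\frac1{s_i^0}-\frac1{s_i^1}\Big)(s_i^1-s_i^0)\ge1 .$$
Then $\sum_iw_ia_i/s_i(x)=((1-t)\tau_0+t\tau_1)c$. Thus $x$ lies on the central path of $-\sum_iw_i\log s_i$. This barrier is homogeneous and self-concordant, with parameter $\sum_iw_i\le m+\delta/4$ by (7). □

Part 1 shows that, for fixed $\Delta>0$, the second bound of Corollary 3.3 is exact and the first is exact up to a factor $\sqrt{\log n}$. To match part 2, we need a bad problem with few constraints. We obtain one by the folding technique of Ben-Tal and Nemirovski [4].

**Theorem 4.2.** *For every $\Gamma\ge1$ there is a constant $C$ with the following property. Put $r=\nu-n$, and suppose that $r\ge C\log(nL)$ and $r+\Delta\le n/C$. Among problems with $n$ variables and at most $n+r/2$ constraints, the worst-case number of segments needed for an $L$-run in $\mathcal N(\mathcal S_\nu,\Delta,\Gamma)$ is*

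$$\Theta\Big(L\sqrt{\frac n{\nu-n+\Delta}}\Big),$$

*with constants depending only on $\Gamma$.*

*Proof.* For the upper bound, apply Proposition 4.1 to $F$. Use part 1 with $\delta=\Delta$ if $\Delta\ge r$, and part 2 with $\delta=r$ otherwise.

For the lower bound, put

$$\varepsilon=\frac{16\Gamma^2(r+\Delta)}n,\qquad T=\Big\lfloor\frac1{4\sqrt\varepsilon}\Big\rfloor,\qquad M=1+\frac1T,\qquad k=\lceil\log_2(nL)\rceil .$$

For large $C$ we have $2\le T\le n$. Define

$$G_j(\alpha,\beta)=\min_{0\le i<2^j}\big(M^{2i}\alpha+M^{-2i}\beta\big).$$

We first describe $2u\le G_k(z,1)$ with few inequalities. For $j\ge1$, let $a=2^j-1$, $\tilde\alpha=M^a\alpha$ and $\tilde\beta=M^{-a}\beta$. Pairing the terms $i$ and $a-i$ shows that $G_j(\alpha,\beta)$ is the value at $v=\max(\tilde\alpha,\tilde\beta)$ of

$$\psi(v)=G_{j-1}\big(M^{-a}v,\ M^a(\tilde\alpha+\tilde\beta-v)\big).$$

The function $\psi$ decreases strictly to $-\infty$, because $2i<a$ for $i<2^{j-1}$. Hence $2u\le G_j(\alpha,\beta)$ holds if and only if some $v$ satisfies

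$$v\ge\tilde\alpha,\qquad v\ge\tilde\beta,\qquad 2u\le\psi(v).$$

Repeating this step describes $2u\le G_k(z,1)$ with $k$ extra variables and $2k+1$ inequalities. Together with $u\ge0$ and $0\le z\le1$, they define a full-dimensional polytope $P_0$ with $U(z)=G_k(z,1)/2$.

The lift of $P_0$ with $N=n-k-1$ has $n+k+2$ constraints, since $y\ge0$ implies $u\ge0$. For large $C$, this number is at most $n+r/2$, and $N-1\ge n/2$. Proposition 2.4 then applies with $W=2(r+\Delta)$, and its conclusions hold with the $\varepsilon$ above.

We have

$$U(z)=\sqrt z\,\min_i\cosh\log(M^{2i}\sqrt z).$$

Since $M^T\ge2$ and $2^k\ge TL$, it follows that

$$\sqrt z\le U(z)\le\cosh(1/T)\sqrt z\qquad(2^{-L}\le z\le1). \tag{8}$$

Suppose that a segment in the neighborhood joins two levels $z$ and $\rho^2z$ in this range, where $\rho\ge1$. Apply (8) and $u\le U$ at its endpoints, and (8) and $U\le(1+\varepsilon)u$ at its midpoint. This gives

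$$\sqrt{\frac{1+\rho^2}2}\le(1+\varepsilon)\cosh(1/T)\,\frac{1+\rho}2 .$$

Consequently

$$\Big(\frac{\rho-1}{\rho+1}\Big)^2\le(1+\varepsilon)^2\cosh^2(1/T)-1\le\frac2{T^2},$$

so $\log\rho=O(1/T)$.

A run starts at a point with $1/(1+\varepsilon)\le u\le(z+1)/2$, and hence $z\ge1/2$. It therefore needs $\Omega(TL)$ segments to reach $z\le2^{-L}$. □

The upper bound in Theorem 4.2 may use a different barrier at each point. Our last result gives an upper bound for a single barrier and any number of constraints. The idea of placing extra weight on rapidly changing constraints is familiar from Mądry's work on flows [11]. Here the weights come from a fixed point.

**Theorem 4.3.** *Let $n\ge3$ and $1\le r\le n$. For every problem (LP) and every $L$, there is a barrier $B\in\mathcal S_{n+r}$ such that $\mathcal N(\{B\},0,3)$ contains an $L$-run with*

$$O\Big(\frac nr\,(L+\log n)\log n\Big)$$

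*segments.*

*Proof.* Put $\nu=n+r$, $J=\lceil L/\log_2\nu\rceil$ and $a=1/(30\log\nu)$. For $0\le j\le J$, let

$$z_j=\nu^{1-j},\qquad \sigma_{ij}=\max\{s_i(x):x\in P,\ z(x)\le z_j\}.$$

Let $B_0\in\mathcal S_n$ be the universal barrier [10]. Given probability vectors $p_0,\dots,p_J\in\mathbb R^m$, define

$$g_j=-a\sum_ip_{ji}\log\frac{s_i}{\sigma_{ij}}-4a\log\frac{z+z_j}{\sqrt{z_j}},\qquad f=\log\sum_je^{g_j},\qquad B=B_0+\frac r{5a}f .$$

1. *The function $B$ belongs to $\mathcal S_\nu$.* Differentiate along a line and put $\alpha^2=B_0''$. The coefficients of the logarithms in $g_j$ sum to $5a\le1/6$. By (1) and the Cauchy–Schwarz inequality,
$$|g_j'|\le\alpha/6,\qquad|g_j'''|\le2\alpha g_j'',\qquad(g_j')^2\le5a\,g_j'' .$$
Take expectations over $j$ with probabilities $\theta_j=e^{g_j-f}$. Then
$$f'=\mathbb E g',\qquad f''=\mathbb E g''+\mathbb E(g'-f')^2,$$
$$f'''=\mathbb E g'''+3\,\mathbb E[(g'-f')g'']+\mathbb E(g'-f')^3 .$$
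Hence $|f'''|\le3\alpha f''$ and $(f')^2\le5af''$. With $\beta^2=rf''/(5a)$, we obtain
$$|B'''|\le2\alpha^3+3\alpha\beta^2\le2(\alpha^2+\beta^2)^{3/2},$$
$$(B')^2\le(\sqrt n\,\alpha+\sqrt r\,\beta)^2\le\nu(\alpha^2+\beta^2).$$
Since $f$ is bounded below, $B$ tends to infinity at the boundary.

2. *If $\nu^j\le\tau\le\nu^{j+1}$, then $\theta_j(x(\tau))\ge\theta_*$ for an absolute constant $\theta_*>0$.* By (3), $z(0)\ge1/(4\nu)$. By (1), $-z'(\tau)=c^T\nabla^2B^{-1}c\le z^2$. Thus $1/(4\nu+\tau)\le z\le\nu/\tau$, which gives $1/(5\nu^2)\le z/z_j\le1$.

   Put $\kappa_l=\min(z/z_l,\,z_l/z)$. Take a point attaining $\sigma_{il}$ and contract it toward an optimal solution by the factor $\min(1,z/z_l)$. Applying (3) to the resulting point shows that $\sigma_{il}\le4\nu s_i/\kappa_l$. Also $\sigma_{ij}\ge s_i$, because $z\le z_j$. Since
$$z^2e^{g_l/a}=\frac{(zz_l)^2}{(z+z_l)^4}\prod_i\Big(\frac{\sigma_{il}}{s_i}\Big)^{p_{li}},$$
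this quantity is at most $4\nu\kappa_l$ for every $l$. For $l=j$ it is at least $\kappa_j^2/16\ge1/(400\nu^4)$. The claim follows, because $\nu^a=e^{1/30}$ and $\sum_l\kappa_l^a\le2/(1-\nu^{-a})$.

3. *Choice of the weights.* Let a dot denote differentiation along the path with respect to $\log\tau$, so that $\|\dot x\|_x^2\le\nu$. Put
$$I_{ji}(p)=\int_{\nu^j}^{\nu^{j+1}}\Big(\frac{\dot s_i}{s_i}\Big)^2\frac{d\tau}\tau .$$
The formula for $f''$ gives $\|\dot x\|_x^2\ge\frac15r\theta_j\sum_ip_{ji}(\dot s_i/s_i)^2$. By step 2,
$$\sum_ip_{ji}I_{ji}(p)\le R:=\frac{5\nu\log\nu}{\theta_*r}.$$
The $I_{ji}$ are continuous in $p$, by the implicit function theorem. Kakutani's fixed point theorem therefore provides $p$ such that each $p_j$ is supported on the indices $i$ that maximize $I_{ji}(p)$. For this $p$, we have $I_{ji}\le R$ for all $i$ and $j$.

4. *The run.* Divide each $[\nu^j,\nu^{j+1}]$ into $\lceil R\log\nu\rceil$ intervals of logarithmic length at most $1/R$. By the Cauchy–Schwarz inequality, every $\log s_i$ changes by at most $1$ on each of them. The same holds for $0\le\tau\le1$, where $\|dx/d\tau\|_x\le z\le1$. The corresponding chords of the path therefore lie in $\mathcal N(\{B\},0,3)$. There are $O((J+1)R\log\nu)$ of them, and the last ends at a point with $z\le\nu^{-J}\le2^{-L}$. □

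## 5 Conclusion

We have studied how short a central path can be when the barrier has nearly the smallest possible parameter. On a suitable polytope, the centers of the level sets of all such barriers stay close to the same winding edge path. For parameter $n$, this forces $\Omega(\sqrt{n/\log n})$ steps per bit in any neighborhood of bounded width, even if the barrier is designed for the problem and changed during the run. For a single barrier with parameter $n+r$, Theorems 3.2 and 4.3 show that a lower bound polynomial in $n$ holds when $r\le n^{1-\eta}$ for a fixed $\eta>0$, and fails when $r=n^{1-o(1)}$.

The lower bounds do not cover methods that leave the neighborhoods of Definition 2.1. The upper bounds are existence results and do not provide faster algorithms. Two questions remain open: whether the logarithm in Theorem 3.2(a) is necessary, and whether a single barrier can always attain the order $\sqrt{n/r}$ per bit.
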